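# The Sample Complexity of Monotone Block Policy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact Q-functions, the block policy mirror descent method of Lan, Li and Zhao changes the policy at a few states per iteration and never makes any state worse. We determine how many samples from a generative model are needed to retain this property. Consider a discounted Markov decision process with $S$ states, $A$ actions and a large effective horizon $H\le S$. Suppose each update may change at most $B$ states and, with high probability, must not increase the value of any state. For every $B$ and every $\epsilon\lesssim H/\log^2H$, the minimax sample complexity of reaching an $\epsilon$-optimal policy is
$$\tilde\Theta\Big(\frac{SAH^3+SH^4+(S-B)H^5}{\epsilon^2}\Big).$$
The first term is the known cost of learning a good policy, and the second is the price of monotonicity. By the third, each state left out of the block costs a further $H^5/\epsilon^2$ samples, which separates block methods from batch methods by a factor of up to $H$. The last two terms persist when the destination policy is supplied in advance. For $\mu$-strongly-convex regularizers, single-state updates reach a supplied policy with $\tilde O(SH^4/(\mu\epsilon))$ samples, and we give a matching lower bound.

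## 1. Introduction

Let $\mathcal M=(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ be a discounted Markov decision process (MDP) with $S$ states, $A\ge2$ actions, transition kernel $\mathcal P$ and costs $c(s,a)\in[0,1]$. Write $H=1/(1-\gamma)$. Policies are stationary and may be randomized. At each visit to $s$, a policy $\pi$ also pays a regularizer $h_s(\pi(\cdot|s))\in[0,1]$. We assume that for some $\mu\ge0$, all action distributions $p,p'$ and all $\alpha\in[0,1]$,
$$h_s((1-\alpha)p+\alpha p')\le(1-\alpha)h_s(p)+\alpha h_s(p')-\tfrac\mu2\alpha(1-\alpha)\|p-p'\|_1^2. \tag{1.1}$$
The range of $h$ forces $\mu\le2$. By Pinsker's inequality, (1.1) follows from the strong convexity relative to the Kullback–Leibler (KL) divergence assumed in [9]. The value function is
$$V^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+h_{s_t}(\pi(\cdot|s_t))\big)\,\Big|\,s_0=s\Big]\in[0,2H],$$
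and $Q^\pi(s,a)$ is the same expectation with $a_0=a$. An optimal policy $\pi^*$ minimizes $V^\pi(s)$ at all states.

Block policy mirror descent (BPMD) [9] updates the policy at one sampled state, or at a block of states. With exact Q-functions it satisfies $V^{\pi_{k+1}}\le V^{\pi_k}$ at every state [9, Lemma 2.3]. Its authors point to this steady, fine-grained improvement as an advantage in risk-sensitive applications. They suggest that such benefits carry over to the stochastic version, SBPMD [9, Sections 2.3.1 and 4.3]. The guarantees for SBPMD, however, concern the expected gap of a random iterate, and individual steps can make the policy worse. This leads to our question.

*How many samples does it take to keep every update an improvement, and how does the answer depend on the block size?*

We assume that $c,h,\gamma$ are known. One sample is one draw from $\mathcal P(\cdot|s,a)$ at an adaptively chosen pair $(s,a)$.

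**Definition 1.1 (Monotone path).** A sequence $\pi_0,\dots,\pi_K$ is a *monotone $B$-path* if consecutive policies differ in at most $B$ states and $V^{\pi_{k+1}}\le V^{\pi_k}$ for all $k$. It *$\epsilon$-reaches* a target policy $\bar\pi$ if $V^{\pi_K}\le V^{\bar\pi}+\epsilon$.

Given $\pi_0$ and $\bar\pi$, a method must output such a path with probability at least $1-\delta$. Let $N_B$ be the smallest worst-case expected number of samples for this task, over all instances with $h\equiv0$. Let $N_B^*$ be the same quantity when no target is given and the path must $\epsilon$-reach $\pi^*$. Since $V^{\pi^*}\le V^{\bar\pi}$, we have $N_B^*\ge N_B$.

**Related Literature.** Without a monotonicity requirement, $\tilde\Theta(SAH^3/\epsilon^2)$ samples are necessary [2] and sufficient [11]. SBPMD uses $\tilde O(SAH^5/\epsilon^2)$ samples, or $\tilde O(SAH^4/(\mu\epsilon))$ when $\mu>0$. These match the bounds reported in [9] for batch policy mirror descent [8], so they show no penalty for small blocks.

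Conservative policy iteration [6], safe policy iteration [15] and safe policy gradients [12] use sampled estimates to certify improvement of a weighted objective. A variance-reduced form of conservative policy iteration is analyzed in [1]. Offline safe improvement [10, 14] compares one output policy with a baseline, and [13] certifies the rounding of a policy to a sparse set of changes. We know of no earlier minimax characterization of state-wise monotone paths, or of their dependence on the block size.

The closest phenomenon appears in constrained MDPs, where exact feasibility raises the horizon exponent from 3 to 5, with an additional dependence on a Slater constant [16]. Our problem has a single cost function and assumes no margin. Its extra cost is also independent of $A$.

Several of our tools have precedents. The case $\phi=\sigma=0$ of Lemma 3.1 is the policy switching principle of [3]. Lemma 3.2 combines successive elimination [4] with a random threshold, a device familiar from replicable learning [5]. The lower bounds use the leaking self-loop of [2] and the change-of-measure inequality of [7].

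**Main Contributions.** First, we give a single-state method that monotonically reaches any target with $\tilde O(SH^5/\epsilon^2)$ samples, or $\tilde O(SH^4/(\mu\epsilon))$ when $\mu>0$. It samples states uniformly, as BPMD does, but replaces the proximal step by a tested step toward the target. Both bounds are a factor $A$ below the corresponding bounds for SBPMD.

Second, we show that one batch update reaches the target with $\tilde O(S\min\{S,H\}H^3/\epsilon^2)$ samples. For a general block size, an additional $\tilde O((S-B)H^5/\epsilon^2)$ samples suffice.

Third, we prove matching lower bounds for all adaptive methods, including every variant of SBPMD. Under monotonicity, a method that may update 99% of the states at once needs the same order of samples as one that updates a single state, up to logarithms.

Section 2 treats single-state updates, and Section 3 treats large blocks. Section 4 proves the lower bounds and determines $N_B$ and $N_B^*$.

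**Notation and Terminology.** Inequalities between functions on $\mathcal S$ hold at every state. We write $d_z^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s\mid s_0=z)$, and $\mathcal T^\pi$ for the Bellman operator of $\pi$. The *gain* of a distribution $p$ at state $s$ is
$$G^\pi(s,p)=\langle Q^\pi(s,\cdot),\pi(\cdot|s)-p\rangle+h_s(\pi(\cdot|s))-h_s(p).$$
It equals $V^\pi(s)-\mathcal T^{\pi'}V^\pi(s)$ whenever $\pi'(\cdot|s)=p$, so it is at most $2H$. Throughout, $0<\epsilon\le H$ and $0<\delta\le1/2$. A tilde hides factors polylogarithmic in $S,A,H,H/\epsilon$ and $1/\delta$.

## 2. Monotone Single-state Updates

A value gap of $\epsilon$ may be made up of gains as small as $\epsilon/H$. Detecting such a gain by rollouts takes $\tilde O(H^5/\epsilon^2)$ samples. Exact BPMD visits each state $\tilde O(H)$ times, so testing every visit at this precision would lead to $H^6$. In this section we save a factor of $H$ by choosing the precision at random. Most tests are then cheap, and a step is still accepted with probability at least proportional to its gain above a small floor.

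### 2.1 The Method and its General Properties

We recall the performance difference identity [6, 8] in the form of [9, Lemma 2.1].

**Lemma 2.1.** *For all policies $\pi,\pi'$ and states $z$,*
$$V^\pi(z)-V^{\pi'}(z)=H\sum_s d_z^{\pi'}(s)\,G^\pi(s,\pi'(\cdot|s)).$$

Since $d_s^{\pi'}(s)>0$, a change at a single state is monotone exactly when its gain is nonnegative. The next lemma supplies our estimates.

**Lemma 2.2.** *There is an unbiased estimate of $\langle Q^\pi(s,\cdot),p\rangle$, called a rollout, that lies in $[0,2H]$ and uses at most $H$ samples in expectation. Two rollouts give an unbiased estimate of $G^\pi(s,p)$ that lies in an interval of length $2H\|\pi(\cdot|s)-p\|_1$.*

*Proof.* Draw $\zeta$ with $\mathbb P(\zeta=t)=(1-\gamma)\gamma^t$. Start at $s$ with $a_0\sim p$, follow $\pi$ afterwards, and return $H$ times the regularized cost at time $\zeta$. This proves the first claim. For the second, write $\pi(\cdot|s)-p=\frac12\|\pi(\cdot|s)-p\|_1(p^+-p^-)$ with distributions $p^\pm$, and use one rollout for each. ∎

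Fix a stepsize $\alpha\in\{\frac12,1\}$ and let $\Delta=\epsilon/(4H)$. Let $J$ be the least positive integer with $3H(1-\alpha)^J\le\Delta$, and set
$$K=\big\lceil16SH^2\big(J+\log(2S/\delta)\big)/\epsilon\big\rceil,\qquad L=\log(4K/\delta).$$
Given $\pi_k$, define
$$p_k(s)=(1-\alpha)\pi_k(\cdot|s)+\alpha\bar\pi(\cdot|s),\qquad g_k(s)=G^{\pi_k}(s,p_k(s)),$$
$$\ell_k(s)=\tfrac12\|\pi_k(\cdot|s)-\bar\pi(\cdot|s)\|_1,\qquad b_k(s)=\Delta+2\mu\alpha(1-\alpha)\ell_k(s)^2.$$

> **Algorithm 1: The monotone single-state method**
>
> **Input:** Initial policy $\pi_0$, target $\bar\pi$, stepsize $\alpha$.
>
> **For** $k=0,\dots,K-1$:
> 1. Set $\pi_{k+1}=\pi_k$. Draw $s_k\sim\mathrm{Unif}(\mathcal S)$ and $\theta_k\sim\mathrm{Unif}[0,2H]$, and let $x_k=b_k(s_k)+\theta_k$.
> 2. If $\ell_k(s_k)=0$, or $s_k$ has already been updated $J$ times, go to the next iteration.
> 3. Let $\hat g_k$ be the mean of $n_k=\lceil32H^2\ell_k(s_k)^2L/x_k^2\rceil$ fresh estimates of $g_k(s_k)$.
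> 4. If $\hat g_k\ge x_k/2$, set $\pi_{k+1}(\cdot|s_k)=p_k(s_k)$.

**Lemma 2.3.** *With probability at least $1-\delta$, Algorithm 1 produces a monotone $1$-path that $\epsilon$-reaches $\bar\pi$. If $\kappa\ge1$ is a deterministic bound on all ratios $\ell_k(s)^2/b_k(s)$, it uses at most $34\kappa H^2KL$ samples in expectation.*

*Proof.* Let $\mathcal E$ be the event that every computed mean satisfies $|\hat g_k-g_k(s_k)|\le x_k/2$. Each estimate lies in an interval of length at most $4H\ell_k(s_k)$. Hoeffding's inequality therefore gives $\mathbb P(\mathcal E)\ge1-2Ke^{-L}=1-\delta/2$. On $\mathcal E$, every accepted step has nonnegative gain, so the path is monotone.

Let $I_k$ indicate that $s_k$ has been updated fewer than $J$ times and that $g_k(s_k)\ge x_k$. On $\mathcal E$, $I_k=1$ forces an update. Let $\mathcal F_k$ be the history before iteration $k$. We claim that
$$\mathbb P(I_k=1\mid\mathcal F_k,s_k=s)\ge\frac{\alpha G^{\pi_k}(s,\bar\pi(\cdot|s))-\Delta}{2H}. \tag{2.1}$$
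If $s$ has been updated fewer than $J$ times, the left side equals $(g_k(s)-b_k(s))_+/(2H)$, and (1.1) gives $g_k(s)-b_k(s)\ge\alpha G^{\pi_k}(s,\bar\pi(\cdot|s))-\Delta$. Otherwise, $\pi_k(\cdot|s)$ mixes $\pi_0(\cdot|s)$ and $\bar\pi(\cdot|s)$ with weight $(1-\alpha)^J$ on the former. By convexity of $h_s$,
$$G^{\pi_k}(s,\bar\pi(\cdot|s))\le(2H+1)(1-\alpha)^J\le\Delta,$$
so the right side of (2.1) is nonpositive. This proves the claim.

Fix a state $z$ and let $Y_k=d_z^{\bar\pi}(s_k)I_k\in[0,1]$. By (2.1) and Lemma 2.1,
$$\mathbb E[Y_k\mid\mathcal F_k]\ge\frac1{2HS}\Big(\frac{\alpha\,(V^{\pi_k}(z)-V^{\bar\pi}(z))}{H}-\Delta\Big). \tag{2.2}$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable
$$Z=\exp\Big(\sum_{k<K}\big(\tfrac12\mathbb E[Y_k\mid\mathcal F_k]-Y_k\big)\Big)$$
has expectation at most 1.

Suppose that $\mathcal E$ holds and $V^{\pi_K}(z)>V^{\bar\pi}(z)+\epsilon$. By monotonicity the gap at $z$ exceeds $\epsilon$ at every iteration, so the right side of (2.2) is always at least $\epsilon/(8SH^2)$. Also $\sum_kY_k\le J$, because each state is updated at most $J$ times. Hence $Z\ge2S/\delta$, which has probability at most $\delta/(2S)$. A union bound over $z$ proves the first assertion.

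Finally, write $\ell=\ell_k(s_k)$ and $b=b_k(s_k)$. Averaging over $\theta_k$ gives
$$\mathbb E[n_k\mid\mathcal F_k,s_k]\le1+\frac{32H^2\ell^2L}{2H}\int_0^\infty\frac{d\theta}{(b+\theta)^2}\le17\kappa HL.$$
Each estimate uses at most $2H$ samples in expectation, and the second assertion follows. ∎

### 2.2 Sample Complexity with Strongly-convex Regularizers

With strong convexity, a half step earns an extra gain of order $\mu\ell^2$, while the noise in its estimate shrinks with $\ell$.

**Theorem 2.4 ($\mu>0$).** *With $\alpha=\frac12$, Algorithm 1 produces a monotone $1$-path that $\epsilon$-reaches $\bar\pi$ with probability at least $1-\delta$. It uses $\tilde O(SH^4/(\mu\epsilon))$ samples in expectation.*

*Proof.* Here $b_k(s)\ge\mu\ell_k(s)^2/2$ and $J=\lceil\log_2(12H^2/\epsilon)\rceil$. Apply Lemma 2.3 with $\kappa=2/\mu$. ∎

### 2.3 Sample Complexity with Non-strongly-convex Regularizers

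In general we take full steps, so that each state changes at most once.

**Theorem 2.5 ($\mu\ge0$).** *With $\alpha=1$, Algorithm 1 produces a monotone $1$-path that $\epsilon$-reaches $\bar\pi$ with probability at least $1-\delta$. It uses $\tilde O(SH^5/\epsilon^2)$ samples in expectation.*

*Proof.* Here $J=1$ and $b_k(s)=\Delta$. Apply Lemma 2.3 with $\kappa=4H/\epsilon$. ∎

## 3. Reducing the Sample Complexity with Large Blocks

An update of many states can be monotone even when some individual gains are negative. In this section we use that freedom to avoid most high-precision tests. The results hold for every $\mu\ge0$.

Let $g=V^{\pi_0}-V^{\bar\pi}$, and let $\bar P$ be the transition matrix of $\bar\pi$. For $U\subseteq\mathcal S$, let $\pi_U$ agree with $\bar\pi$ on $U$ and with $\pi_0$ elsewhere. The first lemma identifies sets that are safe to switch.

**Lemma 3.1.** *Suppose $\phi:\mathcal S\to\mathbb R$ and $\sigma\ge0$ satisfy $\phi-\gamma\bar P\phi\ge\sigma$. If $\{g>\phi\}\subseteq U\subseteq\{g\ge\phi-\sigma\}$, then*
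$$V^{\pi_U}\le\min\{V^{\pi_0},\,V^{\bar\pi}+\phi\}.$$

*Proof.* Let $\widetilde V$ denote the right side. For $s\notin U$ we have $g(s)\le\phi(s)$, so
$$\mathcal T^{\pi_0}\widetilde V(s)\le V^{\pi_0}(s)=\widetilde V(s).$$
For $s\in U$,
$$\mathcal T^{\bar\pi}\widetilde V(s)\le V^{\bar\pi}(s)+\gamma\bar P\phi(s)\le V^{\bar\pi}(s)+\phi(s)-\sigma\le\widetilde V(s).$$
Thus $\mathcal T^{\pi_U}\widetilde V\le\widetilde V$. Iterating the monotone contraction $\mathcal T^{\pi_U}$ proves the claim. ∎

The second lemma finds such sets cheaply. Only states near the threshold need accurate estimates, and few states lie near a random threshold.

**Lemma 3.2.** *Suppose we can draw independent unbiased estimates of each value of $u:\mathcal S\to\mathbb R$, lying in an interval of length $5H$. Let $I$ be an interval of length $\omega\le H$, and let $0<\sigma\le\omega$. There is a procedure that, with probability at least $1-\delta$, returns $\theta\in I$ and a set $U$ with*
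$$\{u>\theta\}\subseteq U\subseteq\{u\ge\theta-\sigma\}.$$
*It always draws at most $SH^2\omega^{-2}\min\{S,\omega/\sigma\}$ estimates, up to a factor polylogarithmic in $S$, $\omega/\sigma$ and $1/\delta$.*

*Proof.* Let $M=\lceil\log_2(2\omega/\sigma)\rceil$, $n=\lceil\log_2(2/\delta)\rceil$, $L'=\log(4SMn/\delta)$ and $e_j=2^{-j}\omega$.

An attempt draws $\theta\sim\mathrm{Unif}(I)$ and runs rounds $j=1,\dots,M$. In round $j$, each undecided state receives the mean $\hat u$ of $\lceil13H^2L'/e_j^2\rceil$ fresh estimates. The state is excluded if $\hat u\le\theta-e_j$. Otherwise it is included if $\hat u\ge\theta-\sigma+e_j$. The attempt is abandoned if more than $8MS2^{-j}$ states remain undecided after round $j$. Since $2e_M\le\sigma$, round $M$ decides all remaining states. We make up to $n$ attempts and return the first completed one.

By Hoeffding's inequality, with probability at least $1-\delta/2$ every mean is within its $e_j$ of the truth. On this event all decisions respect the required inclusions, and a state undecided after round $j$ has $|u(s)-\theta|<2e_j$. Over the draw of $\theta$, the expected number of states satisfying this inequality is at most $4S2^{-j}$. By Markov's inequality and a union bound over $j$, with probability at least $1/2$ none of these numbers exceeds its limit $8MS2^{-j}$. The total failure probability is therefore at most $\delta/2+2^{-n}\le\delta$.

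Round $j$ treats at most $16MS2^{-j}$ states, with at most $14H^2L'4^j/\omega^2$ estimates each. It is nonempty only if $2^j\le\min\{16MS,4\omega/\sigma\}$. Summing over rounds and attempts gives the bound. ∎

### 3.1 Batch Updates

For constant $\phi$, discounting provides the slack $\sigma$.

**Theorem 3.3 ($B=S$).** *With $\tilde O(S\min\{S,H\}H^3/\epsilon^2)$ samples in expectation, one can find a set $U$ such that $V^{\pi_U}\le\min\{V^{\pi_0},V^{\bar\pi}+\epsilon\}$ with probability at least $1-\delta$.*

*Proof.* Apply Lemma 3.2 with $u=g$, $I=[\epsilon/2,\epsilon]$ and $\sigma=\epsilon/(2H)$. Each estimate is a difference of two rollouts. The function $\phi\equiv\theta$ satisfies $\phi-\gamma\bar P\phi=\theta/H\ge\sigma$, so Lemma 3.1 applies. ∎

### 3.2 General Block Sizes

The set in Theorem 3.3 may contain more than $B$ states. To leave some out, we raise $\phi$ on a small random set and let the increase fade with the time needed to reach that set.

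**Theorem 3.4 (General $B$).** *For every $1\le B\le S$, one can find a monotone $B$-path that $\epsilon$-reaches $\bar\pi$ with probability at least $1-\delta$, using an expected number of samples bounded by*
$$\tilde O\Big(\frac{S\min\{S,H\}H^3+(S-B)H^5}{\epsilon^2}\Big).$$

*Proof.* Let $r=S-B$. Theorem 3.3 covers $r=0$, and Theorem 2.5 covers $r>S/32$. In the remaining case, set
$$T=\Big\lfloor\min\Big\{H,\frac S{32r}\Big\}\Big\rfloor\ge1,\qquad\lambda=\frac{\epsilon T}{8H}\le\frac\epsilon8,\qquad\sigma=\frac\lambda{5T}=\frac\epsilon{40H}.$$
We will make $O(\log(1/\delta))$ calls to estimation procedures. Their failure probabilities are chosen to sum to $\delta/2$, and we describe what happens when all succeed.

First estimate $g$ within $\lambda/10$ at every state, using $\tilde O(SH^3/\lambda^2)$ samples. Let $\mathcal L$ consist of the $\lceil S/2\rceil$ states with the smallest estimates, and let $m$ be the largest estimate in $\mathcal L$. Then
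$$g\le m+\lambda/10\ \text{ on }\mathcal L,\qquad g\ge m-\lambda/10\ \text{ off }\mathcal L. \tag{3.1}$$

If $m\le3\epsilon/8$, then $g<\epsilon/2$ on $\mathcal L$. Run the procedure of Theorem 3.3 and delete $\mathcal L$ from the resulting set. The inclusions of Lemma 3.1 still hold, so one update of at most $S/2\le B$ states suffices.

Now suppose $m>3\epsilon/8$. Draw a uniformly random $r$-element subset $R$ of $\mathcal L$. Let $\tau\ge0$ be the hitting time of $R$ under $\bar\pi$, and define
$$\psi(s)=\mathbb E\big[(1-\tau/T)_+\mid s_0=s\big]\in[0,1].$$
Then $\psi=1$ on $R$. Conditioning on the first step shows that $\psi\ge\bar P\psi-1/T$ everywhere.

Apply Lemma 3.2 with $u=g-\lambda\psi$, the above $\sigma$, and $I=[m-3\lambda/5,\,m-2\lambda/5]$. An estimate of $u(s)$ takes two rollouts and one trajectory of length $T\le H$. The call thus uses $\tilde O(SH^3T/\lambda^2)$ samples. The returned threshold satisfies $\theta\ge\epsilon/4$, so $\phi=\theta+\lambda\psi$ obeys
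$$\phi-\gamma\bar P\phi\ge\frac\theta H-\frac\lambda T\ge\frac\epsilon{8H}\ge\sigma.$$
By Lemma 3.1, the returned set satisfies $V^{\pi_U}\le V^{\pi_0}$.

We next bound $|U|$. On $R$, (3.1) gives $u\le m-9\lambda/10<\theta-\sigma$. Hence $U\cap R=\emptyset$ and $|U|\le B$. On the other hand, every $s\notin\mathcal L$ with $\psi(s)\le1/4$ has $u(s)\ge m-7\lambda/20>\theta$, and so belongs to $U$.

Each of the first $T$ states of a trajectory lies in the random set $R$ with probability at most $2r/S$. Therefore $\mathbb E_R\psi(s)\le2rT/S\le1/16$ and $\mathbb P_R(\psi(s)>1/4)\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the states outside $\mathcal L$ have $\psi\le1/4$. In that case $|U|\ge\lfloor S/2\rfloor/2\ge r$.

Repeat this construction with $\lceil\log_2(2/\delta)\rceil$ independent sets $R$. Except with additional probability $\delta/2$, we obtain a set with $r\le|U|\le B$. Put $\pi_1=\pi_U$, and apply Theorem 3.3 starting from $\pi_1$. This second update changes only states outside $U$, of which there are at most $B$.

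The total cost is $\tilde O(SH^5/(T\epsilon^2))=\tilde O((SH^4+rH^5)/\epsilon^2)$. If $S<H$, then $SH^4\le rH^5$, so the stated bound holds in all cases. ∎

## 4. Lower Bounds

We now show that the preceding bounds cannot be improved beyond logarithmic factors. Throughout this section,
$$\delta=1/20,\qquad H\ge H_0,\qquad S\ge100,\qquad\epsilon\le c_0H/\log^2H, \tag{4.1}$$
where the absolute constants $H_0$ and $1/c_0$ are sufficiently large. We write $w^\pi=V^\pi-H/2$.

All our instances contain an absorbing sink with zero cost, and unused states are copies of it. The unknown parameters are the signs of certain actions. Fix $0<\beta\le H/8$ and let $b=2\beta/H\le1/4$. A *probe* with sign $\xi\in\{\pm1\}$ is an action of cost 1 that leads to the sink with probability
$$p_\xi=\frac1{H-1}\cdot\frac{1-\xi b}{1+\xi b},$$
and otherwise stays in place. Playing it forever has value
$$(1-\gamma+\gamma p_\xi)^{-1}=H/2+\beta\xi. \tag{4.2}$$
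Let $\mathrm{kl}$ denote the KL divergence between Bernoulli laws. For $H\ge5$ we have $\frac3{5(H-1)}\le p_+\le\frac14$, $p_-\le\frac12$ and $0\le p_--p_+\le\frac{64b}{15(H-1)}$. Bounding KL by the $\chi^2$-divergence gives
$$\max\{\mathrm{kl}(p_-,p_+),\mathrm{kl}(p_+,p_-)\}\le\frac{(p_--p_+)^2}{p_+(1-p_+)}\le\frac{210\beta^2}{H^3}. \tag{4.3}$$

We use the following inequality from [7, Lemma 1]. Suppose two instances differ only in their kernels $\mathcal P,\mathcal P'$, whose corresponding rows are mutually absolutely continuous. Suppose a method stops almost surely, after drawing $n(s,a)$ samples at $(s,a)$. Then every event $\mathcal E$ determined by its output satisfies
$$\sum_{s,a}\mathbb E[n(s,a)]\,\mathrm{KL}\big(\mathcal P(\cdot|s,a)\,\|\,\mathcal P'(\cdot|s,a)\big)\ge\mathrm{kl}\big(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)\big). \tag{4.4}$$

**Lemma 4.1.** *Consider a family of instances that differ only in their sign vectors. Suppose each fixed sequence of policies is a correct output for at most a fraction $q\le3/4$ of the sign vectors. Then any method that is correct with probability at least $0.95$ on every instance uses $\Omega(H^3\beta^{-2}\log(1/q))$ samples in expectation on some instance.*

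*Proof.* Run the method on the all-plus instance. By averaging, there is a vector $\xi$ for which this output is correct with probability at most $q$. Apply (4.4) with $\mathcal P$ given by $\xi$, with $\mathcal P'$ all-plus, and with the event that the output is correct for $\xi$. The right side is at least $0.95\log(1/q)-0.2\ge\frac14\log(1/q)$. Now use (4.3). ∎

In the next two constructions $h\equiv0$. At a typical state, the first action is a probe and all other actions are copies of one action called *move*. The initial policy always takes the first action, and the target moves wherever possible.

A policy *touches* $s$ if it moves there with positive probability. Let $C^\pi(s)=Q^\pi(s,\text{move})-H/2$. If $y$ is the probability of the probe, the Bellman equation and (4.2) show that $w^\pi(s)$ is a weighted average of $\beta\xi_s$ and $C^\pi(s)$. The weights are proportional to $y/(H/2+\beta\xi_s)$ and $1-y$. Consequently, whenever $V^\pi\le V^{\pi_0}$,
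$$w^\pi(s)=\beta\xi_s\ \text{ if $s$ is untouched},\qquad C^\pi(s)\le w^\pi(s)\le\beta\xi_s\ \text{ if $s$ is touched}. \tag{4.5}$$

### 4.1 Batch Updates

On a chain, the last state to be switched receives no benefit from the other switches. Its small gain has to be certified on its own.

**Theorem 4.2.** *Under (4.1), $N_B=\Omega(S\min\{S,H\}H^3/\epsilon^2)$ for every $B$.*

*Proof.* Let $D=\min\{\lfloor H/2\rfloor,S-1\}\ge10$ and $\beta=5\epsilon/D$. Form $n=\lfloor(S-1)/D\rfloor$ chains, each with states $1,\dots,D$. Every chain state has its own sign. At state $D$, all actions are its probe. At $i<D$, moving costs $1/2$ and leads to the sink with probability $2\beta/(\gamma H)$, and to $i+1$ otherwise. Thus
$$C^\pi(i)=-\beta+\gamma'w^\pi(i+1),\qquad\gamma'=\gamma-2\beta/H\ge1-1/D.$$
At the head of each chain,
$$w^{\bar\pi}(1)\le-\beta\sum_{t=0}^{D-2}(\gamma')^t+\beta\le-\frac{\beta(D-3)}2<-\beta-\epsilon.$$
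By (4.5), the last policy of a correct output must touch the head of every chain.

Fix an output with this property. In each chain, let $i<D$ be the last state touched by the final policy. Correctness and (4.5) require $-\beta+\gamma'\beta\xi_{i+1}\le\beta\xi_i$, which rules out $(\xi_i,\xi_{i+1})=(-1,+1)$. The output is therefore correct for at most a fraction $(3/4)^n$ of the sign vectors. Lemma 4.1 gives the bound $\Omega(nD^2H^3/\epsilon^2)$, and $nD\ge(S-1)/2$. ∎

### 4.2 General Block Sizes

We next build an instance in which switching all states at once is safe, but every partial switch of intermediate size requires knowing many signs.

**Theorem 4.3.** *There is an absolute constant $r_0$ such that, under (4.1), $r=S-B\ge r_0$ implies*
$$N_B=\Omega\Big(\frac{rH^5}{\epsilon^2\log^2(2S/r)}\Big).$$

*Proof.* Let $W=\lfloor r/23\rfloor$ and $D=\lfloor(S-2)/W\rfloor\ge22$. If $D>H/2$, then $S\ge H$ and $rH=O(S)$, so Theorem 4.2 suffices. We therefore assume $D\le H/2$, which gives $\gamma^D\ge1/2$.

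*Construction.* Besides the sink, there are a hub $o$ and layers $1,\dots,D$. Each layer has $W$ states, except that layer $D$ also takes the remainder and has fewer than $2W$. We call $\{o\}$ layer 0. Let $X\in\{1,\dots,D\}$ satisfy $\mathbb P(X\ge d)=\min\{1,20/d\}$ for $d\le D$. Set
$$\Lambda=1+\mathbb EX=O(\log D),\qquad\Delta=\frac{4\epsilon\Lambda}H,\qquad\beta=3\Delta,\qquad F_d=\Delta\sum_{t<d}\gamma^t.$$

Every state in a layer $d\ge1$ has its own probe. Moving from it costs $1/2-\Delta$ and leads to a uniform state of layer $d-1$. At the hub, the first action is a self-loop of cost $1/2$, so (4.5) holds there with $\xi_o=0$. Moving from the hub costs $1/2+\gamma\,\mathbb EF_X-\Delta$ and leads to a uniform state of layer $X$. By (4.1), $\Delta\Lambda\le1/2$ and $\beta<\epsilon$. In particular, all costs lie in $[0,1]$.

On layer $d$ the target has $w^{\bar\pi}=-F_d+\gamma^dw^{\bar\pi}(o)$. Hence
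$$w^{\bar\pi}(o)=-\frac\Delta{1-\mathbb E\gamma^{X+1}}\le-\frac{\Delta H}\Lambda=-4\epsilon,$$
and $w^{\bar\pi}\le-2\epsilon$ on all layers. A correct output must therefore end by touching all states of layers $1,\dots,D$.

Let $\pi$ be its first policy that touches at least $W$ of these states. This choice depends only on the output. Since $\pi$ touches at most $W-1+B$ of them, at least $r-W-1\ge21W$ are untouched. At least $2W$ untouched states lie in layers $d\ge20$. Writing $y_d$ for the untouched fraction of layer $d$, we obtain
$$\sum_{d\ge20}y_d\ge1. \tag{4.6}$$
Let $\bar w_d$ be the mean of $w^\pi$ on layer $d$. Then $C^\pi$ equals $C_d=-\Delta+\gamma\bar w_{d-1}$ on each layer $d\ge1$.

*The hub is untouched.* Suppose otherwise, so that $C^\pi(o)\le\bar w_0\le0$. By (4.5),
$$\bar w_d\ge-\beta y_d+(1-y_d)(-\Delta+\gamma\bar w_{d-1}).$$
Mark each layer $d\ge1$ independently with probability $y_d$. Let $j(d)$ be the highest marked layer not exceeding $d$, or 0 if there is none. Unrolling the recursion, and using $F_d-F_{d-j}\ge j\Delta/2$, gives
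$$\bar w_d\ge-\mathbb EF_{d-j(d)}-\beta+\bar w_0\ge-F_d+\tfrac\Delta2\,\mathbb Ej(d)-\beta+\bar w_0.$$

By (4.6), with probability at least $1-1/e>1/2$ some layer $l\ge20$ is marked. Given such marks, the mean of $j(X)$ over an independent $X$ is at least $l\,\mathbb P(X\ge l)=20$. Thus $\mathbb Ej(X)\ge10$, and
$$C^\pi(o)=\gamma\,\mathbb EF_X-\Delta+\gamma\,\mathbb E\bar w_X\ge-\Delta+\gamma(5\Delta-\beta)+\gamma\bar w_0>\bar w_0.$$
This is a contradiction. Hence the hub is untouched and $\bar w_0=0$.

*The lowest touched states reveal their signs.* Let $d^*$ be the least index such that layers $1,\dots,d^*$ contain at least $W/8$ touched states. For $1\le d<d^*$, let $Z_d$ be the sum of the signs of the untouched states in layer $d$, divided by $W$. Put $Z_0=0$.

For $1\le d<d^*$ we have $1-y_d<1/8$, and (4.5) gives $\bar w_d\ge\beta Z_d+(1-y_d)C_d$. Starting from $C_1=-\beta/3$, induction yields
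$$C_d\ge-\beta/3+\gamma\beta\big(Z_{d-1}-\tfrac14\big)\ge-2\beta,\qquad1\le d\le d^*.$$
If $Z_{d-1}\ge-1/3$, then $C_d>-\beta$. By (4.5), every touched state of layer $d$ must then have sign $+1$.

Now fix the output and draw the signs uniformly. At most $W/8+1$ of the layers $1,\dots,d^*$ contain a touched state. For each such layer $d$, Hoeffding's inequality gives $\mathbb P(Z_{d-1}<-1/3)\le e^{-W/18}$. Outside these events, correctness prescribes at least $W/8$ signs. The output is thus correct with probability at most
$$(W/8+1)e^{-W/18}+2^{-W/8}\le e^{-W/20},$$
provided $r_0$ is large enough. Lemma 4.1 gives the bound $\Omega(WH^5/(\epsilon^2\Lambda^2))$. The claim follows because $D=O(S/r)$. ∎

### 4.3 Strongly-convex Regularizers

The next result matches Theorems 2.4 and 2.5 over the class of regularizers (1.1).

**Theorem 4.4.** *Assume (4.1), $A=2$ and $0\le\mu\le\min\{1/2,\epsilon H/200\}$. There are a regularizer satisfying (1.1), costs, an initial policy and a target for which finding a monotone $1$-path that $\epsilon$-reaches the target requires*
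$$\Omega\Big(S\min\Big\{\frac{H^5}{\epsilon^2},\frac{H^4}{\mu\epsilon}\Big\}\Big)$$
*samples in expectation for some kernel.*

*Proof.* Set
$$\Delta=4\epsilon/H,\qquad\ell=\min\{1/2,\sqrt{\epsilon/(\mu H)}\},\qquad v=3\Delta/\ell,\qquad\beta=v/\gamma.$$
The assumptions give $v<\epsilon$. There are $m=\lfloor(S-1)/2\rfloor$ decision states. The first action at decision state $i$ costs $1/2$ and leads to a private state, where both actions are a probe with sign $\xi_i$. The second action costs $1/2-\Delta$ and leads to a uniform decision state.

At every state, $\pi_0$ takes the first action with probability $\ell$. If $y$ denotes the probability of that action, the regularizer is $h(y)=2\mu(y-\ell)^2$. The target has $y=0$ at decision states and agrees with $\pi_0$ elsewhere. At decision states, $w^{\bar\pi}=H(2\mu\ell^2-\Delta)\le-2\epsilon$.

No policy improves on $\pi_0$ outside the decision states, so values there are constant along a monotone path. Any policy on the path therefore satisfies
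$$w(i)=h(y_i)+y_iv\xi_i+(1-y_i)C,\qquad C=-\Delta+\gamma\bar w,$$
where bars denote averages over decision states. Averaging and rearranging,
$$(1-\gamma+\gamma\bar y)(C+v)=-\Delta+(1-\gamma)v+\gamma\bar h+\frac{\gamma v}m\sum_iy_i(1+\xi_i). \tag{4.7}$$
At $\pi_0$ we have $\bar h=0$, and (4.7) gives $C<v$. By monotonicity, $C<v$ throughout the path.

Suppose at least $3m/8$ signs are positive. By Hoeffding's inequality, this excludes at most a fraction $e^{-m/32}$ of the sign vectors. As long as at most $m/8$ decision states have been changed, at least $m/4$ positive states retain $y_i=\ell$. The right side of (4.7) is then at least $-\Delta+v\ell/2>0$. So $C>-v$, and $w(i)\ge-v>-\epsilon$ for all $i$. A correct path must consequently change more than $m/8$ decision states.

Consider the first $\lfloor m/8\rfloor+1$ of them. When such a state $i$ first changes, from $\ell$ to $y'$, we have $|C|<v$. The gain of this step is
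$$(\ell-y')(v\xi_i-C)-h(y').$$
It can be nonnegative only if $\xi_i=\operatorname{sign}(\ell-y')$. A fixed output is therefore correct for at most a fraction $e^{-m/32}+2^{-m/8}\le e^{-m/64}$ of the sign vectors. Lemma 4.1 gives the bound $\Omega(SH^5\ell^2/\epsilon^2)$. ∎

When $\mu=0$, the initial policy in this proof is uniform, as in BPMD. The target is optimal for every sign vector, since $w^{\bar\pi}=-4\epsilon<-v$. Thus $\Omega(SH^5/\epsilon^2)$ samples can be needed to improve a uniform policy one state at a time, even when an optimal policy is already known.

### 4.4 Sample Complexity of Monotone Policy Optimization

It remains to add the cost of finding a target. We use [11, Theorem 1]: for $h\equiv0$ and $\epsilon\le H$, an algorithm with $\tilde O(SAH^3/\epsilon^2)$ samples returns a policy $\bar\pi$ satisfying $V^{\bar\pi}\le V^{\pi^*}+\epsilon$ with probability at least $1-\delta$.

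**Corollary 4.5.** *Assume (4.1) and $S\ge H$. For every $1\le B\le S$,*
$$N_B=\tilde\Theta\Big(\frac{SH^4+(S-B)H^5}{\epsilon^2}\Big),\qquad N_B^*=\tilde\Theta\Big(\frac{SAH^3+SH^4+(S-B)H^5}{\epsilon^2}\Big).$$
*If $S<H$, the same holds with $S^2H^3$ in place of $SH^4$, provided $B=S$ or $S-B\ge r_0$.*

*Proof.* The claim for $N_B$ follows from Theorems 3.4, 4.2 and 4.3. When $S\ge H$ and $S-B<r_0$, the term $(S-B)H^5$ is $O(SH^4)$. For the upper bound on $N_B^*$, compute a target by [11] and apply Theorem 3.4, each with parameters $(\epsilon/2,\delta/2)$.

Since $N_B^*\ge N_B$, only the lower bound $\Omega(SAH^3/\epsilon^2)$ remains. We include the standard argument, following [2], to cover our range of $\epsilon$. Let every action at each of $S-1$ states be a probe, with $\beta=2\epsilon$. Then $w^\pi(s)$ is the average of the numbers $\beta\xi_{s,a}$, with weights proportional to $\pi(a|s)/(H/2+\beta\xi_{s,a})$.

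If $(s,a)$ is the only negative probe, an $\epsilon$-optimal policy gives it weight at least $3/4$, which forces $\pi(a|s)>1/2$. On the all-plus instance, for each $s$, this event has probability at most $1/2$ for at least $A-1$ actions. By (4.3) and (4.4), each such pair is sampled $\Omega(H^3/\epsilon^2)$ times in expectation on that instance. Summing over the pairs completes the proof. ∎

Table 1 compares the resulting complexities. The last row also bounds the cost of single-state optimization from above. It improves on the SBPMD bound by a factor of order $\min\{A,H^2\}$ while guaranteeing that no step makes any state worse.

| Updates | Monotone | Sample complexity | Minimax optimal |
|---|---|---|---|
| Unrestricted [2, 11] | Not required | $SAH^3/\epsilon^2$ | Yes |
| SBPMD [9] | Not guaranteed | $SAH^5/\epsilon^2$ | Upper bound only |
| $B\ge S-S/H$ | Yes | $(SAH^3+SH^4)/\epsilon^2$ | Yes |
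| $1\le B\le0.99S$ | Yes | $(SAH^3+SH^5)/\epsilon^2$ | Yes |

*Table 1: Samples needed to reach an $\epsilon$-optimal policy, up to logarithmic factors, for $h\equiv0$ and $S\ge H$. The SBPMD bound concerns an expected weighted gap.*

These characterizations concern stationary policies and exact state-wise monotonicity. We have not determined the complexity when a positive loss is tolerated, or the dependence on $B$ for strongly-convex regularizers.

## References

[1] N. Agarwal, B. Bullins and K. Singh. Variance-reduced conservative policy iteration. arXiv:2212.06283, 2022.

[2] M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

[3] H. S. Chang, R. Givan and E. K. P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 14, 2004.

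[4] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

[5] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[6] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[7] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.

[8] G. Lan. Policy mirror descent for reinforcement learning: linear convergence, new sampling complexity, and generalized problem classes. *Mathematical Programming*, 198, 2023.

[9] G. Lan, Y. Li and T. Zhao. Block policy mirror descent. arXiv:2201.05756, 2022.

[10] R. Laroche, P. Trichelair and R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.

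[11] G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.

[12] M. Papini, M. Pirotta and M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning*, 111, 2022.

[13] Z. Peng. Bellman-certified rounding for sparse policy deployment in MDPs. arXiv:2610.00325, 2026.

[14] M. Petrik, Y. Chow and M. Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842, 2016.

[15] M. Pirotta, M. Restelli, A. Pecorino and D. Calandriello. Safe policy iteration. *ICML*, 2013.

[16] S. Vaswani, L. F. Yang and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.
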